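# The price of chordality for the min $k$-partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge formulation of the minimum $k$-partition problem remains exact when its triangle and clique inequalities are written on a chordal extension of the input graph. We ask whether a non-chordal extension can be exact with fewer variables, and by how much. For every fixed $k\ge3$, the largest possible saving is a factor $\Theta(\log n)$. The best chordal extension is always within a factor logarithmic in the treewidth of the best exact extension. On the other hand, every graph of bounded average degree has an exact extension with $O(n^2/\log n)$ edges, whereas chordal extensions of cubic graphs can need $\Omega(n^2)$. More generally, the worst-case number of variables at average degree $d\ge3$ is $\Theta(n^2\min\{1,\log^2 d/\log n\})$. The same results hold when the number of parts is unrestricted.

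## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges and real edge weights. The minimum $k$-partition (M$k$P) problem asks for a colouring of $V$ with at most $k$ colours that minimizes the weight of the monochromatic edges. We allow $k=\infty$, which gives the multicut, or clique partitioning, problem.

The edge formulation of Chopra and Rao [7] has a variable for every pair of vertices. Wang and Hijazi [20] show that it suffices to keep the pairs in a chordal extension of $G$, together with the inequalities supported on its cliques. Their proof establishes a completion property: every feasible assignment to the retained pairs comes from a colouring.

This is more than the optimization problem requires. The added pairs have weight zero, so only the values on $E$ have to come from a colouring. We call an extension with this weaker property *exact*. Since even cubic graphs may have no chordal extension with $o(n^2)$ edges, it is natural to ask *how many variables are lost by insisting on chordality*.

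**Contributions:** Let $\tau_k(G)$ be the least number of edges of an exact extension of $G$, and $\tau_{\rm ch}(G)$ that of a chordal extension. We prove three results.

1. For all $k\in\{3,4,\dots,\infty\}$ and every graph of treewidth $t$,
$$\tau_k(G)\le\tau_{\rm ch}(G)\le\bigl(70+120\ln(t+1)\bigr)\,\tau_k(G)$$
(Theorem 1). No assumption is made on the degrees.
2. For fixed $k$ and all $d\ge3$, every graph of average degree at most $d$ has an exact extension with $O(n^2\log^2d/\log n)$ edges (Theorem 2). Its triangle inequalities imply all cycle inequalities of $G$. For $k=\infty$, it therefore gives the same LP bound as the complete graph.
3. Both bounds have the right order (Theorem 3 and Corollary 2). In particular, $o(n^2)$ variables suffice for all graphs of average degree at most $d$ if and only if $d=\exp(o(\sqrt{\log n}))$.

**Outline:** Section 2 recalls the formulations, the graph-theoretic tools and the related work. Section 3 contains the proofs. Section 4 compares the sizes of the resulting models, and Section 5 lists open questions.

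**Notation:** $V^2$ is the set of unordered pairs of distinct vertices. For $F\subseteq V^2$ we write $G_F=(V,F)$, and $\operatorname{Proj}_F$ is the projection onto the coordinates in $F$. We use the conventions $x_{ij}=x_{ji}$ and $x_{ii}=1$. For a real function $f$ on $V$, we put $f(S)=\sum_{v\in S}f(v)$. Paths and walks are identified with their vertex sets when convenient.

## 2 Literature review

### 2.1 Edge formulations of M$k$P

An *extension* of $G$ is a set $F$ with $E\subseteq F\subseteq V^2$. Every extension, chordal or not, defines the following integer program.

> **Model 1** The edge model on an extension $F$
>
> **variables:** $x\in\{0,1\}^F$
>
> **minimize:** $\sum_{\{i,j\}\in E}w_{ij}x_{ij}$
>
> **s.t.:**
> $$x_{ih}+x_{hj}-x_{ij}\le1\quad\text{for every ordered triangle }(i,h,j)\text{ of }G_F,\tag{1}$$
> $$\sum_{\{i,j\}\subseteq Q,\ i\ne j}x_{ij}\ge1\quad\text{for every clique }Q\text{ of }G_F\text{ with }|Q|=k+1.\tag{2}$$

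For $k=\infty$ there are no constraints (2). Let $P_F^k$ be the feasible set, and let $P^k=P^k_{V^2}$. A binary vector belongs to $P_F^k$ exactly when, on each clique of $G_F$, the relation "$x_{ij}=1$" is an equivalence relation with at most $k$ classes. Thus $P^k$ encodes the colourings of $V$, and $F=V^2$ gives the model of [7].

Theorem 1 of [20] states that
$$P_F^k=\operatorname{Proj}_FP^k\quad\text{whenever }G_F\text{ is chordal}.\tag{3}$$
To see this, order the vertices so that the earlier neighbours of each vertex form a clique, and colour them in turn. Each vertex is either equivalent to an earlier neighbour or has a free colour.

Eisenblätter [9] describes $P^k$ by integrality and one semidefinite constraint, and Wang and Hijazi impose this constraint clique by clique. Applying Eisenblätter's description to each clique shows that the resulting integer points correspond to $P_F^k$ for any $F$. Our bounds on the number of variables therefore also apply to that integer semidefinite model.

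### 2.2 Graph terminology

A *connected set* is a nonempty vertex set inducing a connected subgraph. Two sets *touch* if they intersect or are joined by an edge. These notions, and distances, refer to $G$ unless another graph is named. We write $N(T)$ for the set of vertices outside $T$ with a $G$-neighbour in $T$, and $N_F[T]$ for the set of vertices that touch $T$ in $G_F$.

A *balanced separator* for $Y\subseteq V$ is a set $S\subseteq V$ such that every component of $G-S$ contains at most $|Y|/2$ vertices of $Y$. We use the following standard facts.

* **(F1)** In a graph of treewidth $t$, every vertex set has a balanced separator of size at most $t+1$ [17], and every chordal extension has a clique of size $t+1$.
* **(F2)** Order the vertices of a graph. Join each vertex $v$ to every earlier vertex that can be reached from $v$ by a path whose internal vertices come after $v$. This gives a chordal extension. It is contained in every extension in which the earlier neighbours of each vertex form a clique [18].
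* **(F3)** A chordal graph has an order, beginning with any prescribed clique, in which the earlier neighbours of each vertex form a clique [3].
* **(F4)** For every large even $n$ there is a cubic graph $X_n$ on $n$ vertices whose adjacency eigenvalues, apart from the simple eigenvalue $3$, have absolute value at most $2.9$ [12]. These graphs are expanders [14], so they have treewidth $\Omega(n)$.

### 2.3 Sparse reformulations and related techniques

For $k=\infty$, the chordal construction goes back to Bryant and Velev [4], who use it to encode transitivity in equality logic. The alternatives they consider are the complete graph and the possibly exponential list of chordless cycles. The papers [15, 16] reduce the number of triangle inequalities in related formulations to $O(nm)$, while retaining quadratically many variables on general graphs.

Computing $\tau_{\rm ch}$ is NP-hard [21], and it has no polynomial-time approximation scheme unless P = NP [6]. Agrawal, Klein and Ravi [1] use separators to compare nested dissection with the best chordal extension. That line of work compares chordal graphs with one another. We have found no earlier comparison with arbitrary exact extensions.

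Two ingredients of our proofs adapt known techniques.

1. The exchange step in Lemma 3 is modelled on the proof by Bellenbaum and Diestel [2] of Thomas's theorem on lean tree decompositions [19].
2. Lemma 4 is a vertex-weighted form of the random decomposition of Călinescu, Karloff and Rabani [5], with the analysis of Fakcharoenphol, Rao and Talwar [11].

They become applicable through Lemma 2, which shows that the degrees of an exact extension behave like a spreading metric [10].

## 3 Main results

We study the following weakening of (3).

**Property 1 (Exactness).** An extension $F$ is *$k$-exact* if $\operatorname{Proj}_EP_F^k=\operatorname{Proj}_EP^k$. Equivalently, for every $x\in P_F^k$ there is a colouring with at most $k$ colours whose monochromatic edges in $E$ are precisely those with $x_{ij}=1$.

Both projections consist of binary vectors. Hence $F$ is $k$-exact if and only if Model 1 has the correct optimal value for every $w\in\mathbb R^E$. Recall that $\tau_k(G)$ is the least size of a $k$-exact extension. By (3), $\tau_k(G)\le\tau_{\rm ch}(G)$.

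### 3.1 A necessary condition for exactness

**Lemma 1.** *Let $k\ge3$ and let $F$ be $k$-exact. Let $A_1,A_2,A_3,A_4$ be connected sets such that $A_i$ touches $A_{i+1}$ in $G$, with indices modulo $4$. Then $A_1$ touches $A_3$ in $G_F$, or $A_2$ touches $A_4$ in $G_F$.*

*Proof.* Suppose that neither pair touches in $G_F$. Replace $A_2$ by the interior of a shortest path from $A_1$ to $A_3$ in $G[A_1\cup A_2\cup A_3]$. This interior is a connected subset of $A_2\setminus(A_1\cup A_3)$ that touches both $A_1$ and $A_3$. Do the same for $A_4$. The four sets are now disjoint. Let $U$ be their union.

For $\{i,j\}\in F$, set $x_{ij}=0$ if exactly one end is in $U$, or if one end is in $A_1$ and the other is in $A_4$. Set $x_{ij}=1$ otherwise.

Let $Q$ be a clique of $G_F$. If $Q$ meets both $A_1$ and $A_4$, then it avoids $A_2$ and $A_3$, and $x$ partitions it into $Q\cap A_1$, $Q\cap A_4$ and $Q\setminus U$. Otherwise $x$ partitions it into $Q\cap U$ and $Q\setminus U$. Hence $x\in P_F^k$.

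A colouring that agrees with $x$ on $E$ is constant on $U$, as we see by passing through $A_1,A_2,A_3,A_4$ in order. But $G$ has an edge between $A_4$ and $A_1$, and $x$ is zero on that edge. This contradicts exactness. ∎

A first consequence is the converse of (3), which parallels the matrix completion theorem of Grone et al. [13].

**Corollary 1.** *For $k\ge3$, we have $P_F^k=\operatorname{Proj}_FP^k$ if and only if $G_F$ is chordal.*

*Proof.* The equality says that $F$ is a $k$-exact extension of $G_F$ itself. A chordless cycle of length at least four, cut into four arcs, would contradict Lemma 1. The other direction is (3). ∎

Thus any saving over chordal extensions requires feasible points whose auxiliary coordinates do not describe a colouring.

### 3.2 Chordal extensions lose at most a logarithm

In this subsection $k\ge3$ and $F$ is $k$-exact. Give each vertex the weight $\omega(u)=|N_F[\{u\}]|$, so that $\omega(V)=2|F|+n$. We first show that light paths yield small separators.

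**Lemma 2.** *Let $Y\subseteq V$, $b\in V$ and $R\ge0$. Suppose that each $y\in Y$ touches a path $P_y$ of $G$ that starts at $b$ and satisfies $\omega(P_y)\le R$. Then $Y$ has a balanced separator of size at most $R$.*

*Proof.* We may assume $Y\ne\emptyset$. Each set $N_F[P_y]$ has size at most $R$. Suppose that none of them is a balanced separator. Then each $G-N_F[P_y]$ has a component $C_y$ containing more than half of $Y$.

More than half of the ordered pairs $(y,z)\in Y\times Y$ satisfy $z\in C_y$. Hence some pair satisfies both $z\in C_y$ and $y\in C_z$. Consider the sets
$$P_y,\quad P_z,\quad C_y,\quad C_z.$$
The two paths share $b$, and the two components intersect. Moreover, $P_z$ touches $C_y$ at $z$, and $C_z$ touches $P_y$ at $y$. However, in $G_F$ the set $P_y$ does not touch $C_y$, and $P_z$ does not touch $C_z$. This contradicts Lemma 1. ∎

The next lemma turns separators into a chordal extension. Its hypothesis does not bound the size of the neighbourhoods $N(T)$, which is why we need no bound on the degrees.

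**Lemma 3.** *Let $r:V\to[1,\infty)$. Suppose that, for every connected set $T$, the set $N(T)$ has a balanced separator of size at most $\max_{u\in T}r(u)$. Then $\tau_{\rm ch}(G)\le5\,r(V)$.*

*Proof.* Consider a set $Z\subseteq V$ with a linear order $\prec$. For $v\in Z$, let $T_v$ be the component of $G-\{u\in Z:u\prec v\}$ containing $v$. Put
$$c(Z,\prec)=\sum_{v\in Z}|N(T_v)|,\qquad \Phi(Z,\prec)=c(Z,\prec)+5\,r(V\setminus Z).$$

Let $G^Z$ be the graph on $Z$ in which two vertices are adjacent if $G$ has a path between them with no internal vertex in $Z$. When (F2) is applied to $G^Z$, the earlier neighbours of $v$ are exactly the vertices of $N(T_v)$. By (F2) and (F3), the minimum of $c(Z,\prec)$ over all orders is $\tau_{\rm ch}(G^Z)$. It is attained by an order beginning with any prescribed clique of $G^Z$.

Choose $(Z,\prec)$ minimizing $\Phi$. The empty set has value $5r(V)$, so it suffices to show that $Z=V$.

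Suppose that $G-Z$ has a component $T$. Let $Y=N(T)$, and let $u$ maximize $r$ on $T$. Appending $u$ to the order changes $\Phi$ by $|Y|-5r(u)$. Therefore
$$|Y|\ge5r(u)\ge5.$$
The set $Y$ is a clique of $G^Z$, so we may assume that the order begins with $Y$. The vertices of $Y$ then contribute $\binom{|Y|}2$ to $c$.

Take a balanced separator $S_0$ for $Y$ with $|S_0|\le|Y|/5$. Partition $Y$ into its intersections with the components of $G-S_0$ and the singletons of $Y\cap S_0$. Every part has size at most $|Y|/2$. The parts can therefore be grouped into two sets $Y_1,Y_2$, each of size at least $|Y|/3$. Every path from $Y_1$ to $Y_2$ meets $S_0$.

Let $S$ be a smallest set meeting all these paths, and put $s=|S|\le|Y|/5$. By Menger's theorem there are $s$ disjoint paths from $Y_1$ to $Y_2$, each containing exactly one vertex of $S$.

Order $Z\cup S$ by putting $S$ first, followed by $Z\setminus S$ in the old order. Denote the new components by $T'_v$. There are three types of contribution to $c$.

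1. The vertices of $S$ contribute at most $\binom s2$.
2. If $v\in Y_i\setminus S$, then $N(T'_v)$ consists of vertices of $S$ and earlier vertices of $Y_i$. So $Y\setminus S$ contributes at most $s|Y|+\binom{|Y_1|}2+\binom{|Y_2|}2$.
3. If $v\in Z\setminus(Y\cup S)$, then $|N(T'_v)|\le|N(T_v)|$.

To prove the third statement, note that $T_v\cap Y=\emptyset$ and that $T'_v\subseteq T_v\cap D$ for some component $D$ of $G-S$. This component avoids $Y_1$ or $Y_2$, say $Y_2$. A vertex of $N(T'_v)\setminus S$ lies in $D$ and precedes $v$ in the old order, so it belongs to $N(T_v)\cap D$.

Now let $z\in N(T'_v)\cap S$, and follow its Menger path from $z$ to $Y_2$. This subpath avoids $D$. It starts in $T_v\cup N(T_v)$ and ends outside $T_v$, so it contains a vertex of $N(T_v)\setminus D$. Since the paths are disjoint, we obtain an injection from $N(T'_v)$ into $N(T_v)$.

The term $5r(V\setminus Z)$ does not increase. Hence $\Phi$ changes by at most
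$$\frac{s^2}2+s|Y|-|Y_1||Y_2|\le\Bigl(\frac1{50}+\frac15-\frac29\Bigr)|Y|^2<0.$$
This contradicts minimality. ∎

It remains to find a function $r$ with small sum.

**Lemma 4.** *For every connected set $K$ there is a function $r:K\to[1,\infty)$ with*
$$r(K)\le3(1+\ln|K|)\,\omega(K)$$
*and the following property. For each connected set $T\subseteq K$, some vertex is joined to every vertex of $T$ by a path of weight at most $\max_{u\in T}r(u)$.*

*Proof.* Let $\omega(b,u)$ be the least weight of a path from $b$ to $u$ in $G[K]$, including its ends. Choose a uniformly random order of $K$ and, independently, a uniform $\theta\in[0,1)$. Consider the radii $R_i=2^{i+\theta}$ for $i\in\mathbb Z$.

Say that $b$ *reaches* $u$ at radius $R$ if $\omega(b,u)-\omega(u)\le R$. Every vertex reaches itself. The *centre* of $u$ at radius $R$ is the first vertex $b$ that reaches it, and $u$ is *cut* if $\omega(b,u)>R$ for this $b$. Every vertex is cut at all radii below $1$, and none is cut at large radii. Let $r(u)$ be twice the largest $R_i$ at which $u$ is cut. Then $r(u)\ge1$.

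If two adjacent vertices are both uncut at some radius, then the centre of each reaches the other. Their centres therefore coincide. For a connected set $T$, the number $R=\max_{u\in T}r(u)$ is one of the radii, and no vertex of $T$ is cut at $R$. Thus $T$ has a common centre $b$, and $\omega(b,u)\le R$ for all $u\in T$.

To estimate $r(u)$, list $K$ as $b_1,b_2,\dots$ in nondecreasing order of $\omega(b_j,u)$. Suppose that $u$ is cut at $R_i$ with centre $b_j$. Then $R_i$ lies in
$$I_j=\bigl[\omega(b_j,u)-\omega(u),\ \omega(b_j,u)\bigr),$$
and $b_j$ precedes $b_1,\dots,b_{j-1}$ in the random order. The latter event has probability $1/j$ and is independent of $\theta$. Consequently,
$$\mathbb E\,r(u)\le\sum_{j=1}^{|K|}\frac2j\int_{\{\sigma:\,2^\sigma\in I_j\}}2^\sigma\,d\sigma=\frac{2\,\omega(u)}{\ln2}\sum_{j=1}^{|K|}\frac1j\le3(1+\ln|K|)\,\omega(u).$$
Summing over $u$ shows that some outcome satisfies the bound. ∎

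**Theorem 1.** *Let $k\in\{3,4,\dots,\infty\}$ and let $G$ have treewidth $t$. Then*
$$\tau_{\rm ch}(G)\le\bigl(70+120\ln(t+1)\bigr)\,\tau_k(G).$$

*Proof.* Let $F$ be a smallest $k$-exact extension, and put $q=(t+1)^2$. We first find a set $Z_0$ with $|Z_0|\le n/(t+1)$ such that every component of $G-Z_0$ has at most $q$ vertices.

Root a tree decomposition of width $t$. While more than $q$ vertices remain, choose a deepest node such that the bags of its subtree contain more than $q$ remaining vertices. Add its bag to $Z_0$ and discard all vertices in the bags of that subtree. There are at most $n/q$ rounds, and the choice of a deepest node bounds the component sizes.

Set $r=t+1$ on $Z_0$, and define $r$ on each component of $G-Z_0$ by Lemma 4. We check the hypothesis of Lemma 3 for a connected set $T$. If $T$ meets $Z_0$, it holds by (F1). Otherwise every vertex of $N(T)$ touches one of the paths given by Lemma 4, and it holds by Lemma 2.

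Since $G$ is connected, $n\le2|F|$. Therefore
$$r(V)\le n+3\bigl(1+2\ln(t+1)\bigr)(2|F|+n)\le\bigl(14+24\ln(t+1)\bigr)|F|.$$
Lemma 3 completes the proof. ∎

### 3.3 A smaller non-chordal reformulation

Our construction uses two kinds of cliques. Local cliques enforce consistency between nearby vertices. Random cliques enforce consistency between sets of logarithmic size, even though most pairs of vertices have no variable.

Call a graph *$s$-joined* if any two disjoint sets of more than $s$ vertices are joined by an edge.

**Lemma 5.** *In an $s$-joined graph, a set of more than $s$ vertices touches all but at most $s$ vertices. Every set $U$ with $|U|>3s$ contains a connected set of size at least $|U|-s$.*

*Proof.* The first statement follows from the definition. If every component induced by $U$ had at most $s$ vertices, then some union of components would have size in $(s,2s]$. It would have no edge to the rest of $U$, which has more than $s$ vertices. So some component has more than $s$ vertices, and the first statement applies to it. ∎

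Fix an integer $k\ge3$, and suppose for now that all degrees of $G$ are at most $\Delta$, where $\Delta\ge3$. Put
$$\varepsilon=\frac1{2(k+1)^2},\qquad \ell=\Bigl\lfloor\frac{\ln n}{8k\ln\Delta}\Bigr\rfloor,\qquad L=k\ell,\qquad M=\lceil3\ln n\rceil.$$
Note that $\Delta^{4L}\le\sqrt n$. We assume $\ell\ge2/\varepsilon$. The other case is treated in the proof of Theorem 2.

> **Algorithm 1** A random extension
>
> 1. Form a graph $H$ on the *labels* $1,\dots,M$. Include each edge independently with probability $\min\{1,2/(\varepsilon^2M)\}$.
> 2. For each label $\alpha$, form a set $V_\alpha\subseteq V$. Include each vertex independently with probability $\pi=2/(\varepsilon\ell)$.
> 3. Put in $F$ all pairs at distance at most $4L$ in $G$.
> 4. Add all pairs within $V_\alpha\cup V_\beta$, whenever $\alpha$ and $\beta$ are equal or adjacent in $H$.

A *block* is a connected set of exactly $L$ vertices. For $A\subseteq V$, let $\Lambda(A)=\{\alpha:V_\alpha\cap A\ne\emptyset\}$.

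**Lemma 6.** *With probability bounded below by a positive absolute constant, all of the following hold:*

* *(a) $H$ is $\varepsilon M$-joined and has at most $2M/\varepsilon^2$ edges;*
* *(b) $|\Lambda(A)|\ge(1-\varepsilon)M$ for every $\ell$-element subset $A$ of a block;*
* *(c) $|F|=O(k^{10}n^2\ln^2\Delta/\ln n)$.*

*Proof.* Two given disjoint sets of more than $\varepsilon M$ labels have no edge between them with probability at most $e^{-2M}$. There are at most $3^M$ such pairs, and $3^Me^{-2M}<0.41$. The expected number of edges of $H$ is at most $M/\varepsilon^2$. By Markov's inequality, (a) holds with probability at least $0.09$. Fix such an $H$.

Every block is the vertex set of a walk of length $2(L-1)$. Hence there are at most $n\Delta^{2L}2^L\le n^{3/2}$ sets $A$ as in (b). Each misses a given $V_\alpha$ with probability $(1-\pi)^\ell\le e^{-2/\varepsilon}$, independently for different labels. It therefore misses more than $\varepsilon M$ of these sets with probability at most $2^Me^{-2M}\le n^{-3}$. So (b) fails with probability at most $n^{-3/2}$.

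Step 3 adds at most $n\Delta^{4L}\le n^{3/2}$ pairs. Step 4 creates at most $3M/\varepsilon^2$ cliques, and the expected number of pairs in them is at most
$$\frac{3M}{\varepsilon^2}\cdot\frac{n^2}2\,(2\pi)^2=\frac{24Mn^2}{\varepsilon^4\ell^2}=O\Bigl(\frac{k^{10}n^2\ln^2\Delta}{\ln n}\Bigr).$$
With probability at least $1/2$, the actual number is at most twice this bound. ∎

Fix an outcome satisfying Lemma 6.

**Proposition 1.** *The extension $F$ is $k$-exact.*

*Proof.* Let $x\in P_F^k$. A *patch* is an $\ell$-element subset of a block on all of whose pairs $x$ equals $1$. A block is a clique of $G_F$ with $k\ell$ vertices and at most $k$ classes, so every block contains a patch. We colour the patches first, then the vertices in patches, and then the remaining vertices.

*Step 1: the patches.* Let $A$ and $B$ be patches, not necessarily disjoint. For $\alpha\in\Lambda(A)\cap\Lambda(B)$, put
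$$x_\alpha(A,B)=x_{ab},\qquad\text{where }a\in A\cap V_\alpha,\ b\in B\cap V_\alpha.$$
Suppose that $\beta$ is equal or adjacent to $\alpha$, and that $a'\in A\cap V_\beta$ and $b'\in B\cap V_\beta$. The vertices $a,b,a',b'$ lie in a clique, and $x_{aa'}=x_{bb'}=1$. Hence $x_{ab}=x_{a'b'}$. It follows that $x_\alpha(A,B)$ is well defined, and that it is constant on each component of $H[\Lambda(A)\cap\Lambda(B)]$.

By Lemma 6(b), this graph has at least $(1-2\varepsilon)M>3\varepsilon M$ vertices. By Lemma 5, its largest component $\Gamma(A,B)$ has at least $(1-3\varepsilon)M$ vertices. Write $A\sim B$ if $x_\alpha(A,B)=1$ on $\Gamma(A,B)$. This relation is reflexive and symmetric.

Now take any family of at most $k+1$ patches. Since $3\varepsilon\binom{k+1}2<1$, some label $\alpha$ belongs to $\Gamma(A,B)$ for all pairs in the family. Choose a representative of each patch in $V_\alpha$. Two of the patches are related exactly when their representatives are equivalent in the clique $V_\alpha$.

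Families of three patches show that $\sim$ is transitive. Families of $k+1$ patches show that it has at most $k$ classes. Give these classes distinct colours from $\{1,\dots,k\}$.

*Step 2: the vertices in patches.* Let $u$ and $v$ be at distance at most $2L$, and suppose that they lie in patches $A$ and $B$. By step 3 of the algorithm, $A\cup B$ is a clique. So $x$ takes a single value on $A\times B$, and
$$A\sim B\iff x_{uv}=1.\tag{4}$$
Taking $u=v$ shows that all patches containing a given vertex have the same colour. Give the vertex that colour. By (4), this colouring agrees with $x$ on every pair of coloured vertices at distance at most $2L$.

*Step 3: the remaining vertices.* Let $T$ be a component of the subgraph of $G$ induced by the uncoloured vertices. It contains no block, so $|T|<L$. Any two vertices of $T\cup N(T)$ are therefore at distance at most $L$. Thus $x$ partitions this set into at most $k$ classes.

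The vertices of $N(T)$ are already coloured. By Step 2, the classes that meet $N(T)$ inherit well-defined, distinct colours. Give the other classes distinct colours from those left over, and colour $T$ accordingly.

Every edge of $G$ either joins two vertices coloured in Step 2 or lies within one of the sets $T\cup N(T)$. Hence the final colouring agrees with $x$ on $E$. ∎

The same extension also controls fractional points.

**Proposition 2.** *Let $x\in[0,1]^F$ satisfy (1), and put $\delta=1-x$. Then every cycle $v_1,\dots,v_p$ of $G$ satisfies the cycle inequality*
$$\delta_{v_1v_p}\le\sum_{i=1}^{p-1}\delta_{v_iv_{i+1}}.\tag{5}$$

*Proof.* By (1), $\delta$ is a semimetric on each clique of $G_F$. This proves (5) if $p\le4L$, so assume $p>4L$. Call a pair of vertices of the path $v_1,\dots,v_p$ *short* if it belongs to $F$ and its $\delta$-value is at most the $\delta$-length of the subpath between them. All pairs within a subpath of at most $4L$ vertices are short.

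Let $h=\lfloor p/(2L)\rfloor$. Starting from $v_1$, cut off consecutive subpaths $A_1,\dots,A_h$ with $L$ vertices each. Starting from $v_p$, cut off $B_1,\dots,B_h$ in the same way. Let $\Gamma_i$ be the set of labels $\alpha$ for which some pair $a\in A_i\cap V_\alpha$, $b\in B_i\cap V_\alpha$ is short.

The sets $A_h$ and $B_h$ lie in a subpath of fewer than $4L$ vertices, so $|\Gamma_h|\ge(1-2\varepsilon)M$. Suppose that $|\Gamma_{i+1}|>\varepsilon M$. By Lemmas 5 and 6, at least $(1-3\varepsilon)M$ labels $\beta\in\Lambda(A_i)\cap\Lambda(B_i)$ are equal or adjacent to some $\alpha\in\Gamma_{i+1}$.

For such a $\beta$, take a short pair $a,b$ witnessing $\alpha\in\Gamma_{i+1}$, and take $a'\in A_i\cap V_\beta$ and $b'\in B_i\cap V_\beta$. These four vertices form a clique, so
$$\delta_{a'b'}\le\delta_{a'a}+\delta_{ab}+\delta_{bb'}.$$
The three pairs on the right are short and occur consecutively along the path. Thus $a',b'$ is short and $\beta\in\Gamma_i$.

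By induction there is a short pair $a\in A_1$, $b\in B_1$. The edge $v_1v_p$ makes $A_1\cup B_1$ a connected set of $2L$ vertices, and hence a clique of $G_F$. Therefore $\delta_{v_1v_p}\le\delta_{v_1a}+\delta_{ab}+\delta_{bv_p}$, which gives (5). ∎

We next remove the bound on the maximum degree.

**Lemma 7.** *Let $G$ be obtained from $G'$ by contracting edges, and let $\varphi:V(G')\to V$ be the contraction map. If $F'$ is a $k$-exact extension of $G'$, where $k$ may be infinite, then*
$$F=\bigl\{\{\varphi(a),\varphi(b)\}:\{a,b\}\in F',\ \varphi(a)\ne\varphi(b)\bigr\}$$
*is a $k$-exact extension of $G$. The conclusion of Proposition 2 also passes from $F'$ to $F$.*

*Proof.* Given $x$ on $F$, put $x'_{ab}=x_{\varphi(a)\varphi(b)}$. Cliques are mapped to cliques, so $x\in P_F^k$ implies $x'\in P_{F'}^k$. A colouring that agrees with $x'$ on the edges of $G'$ is constant on each contracted set. It therefore gives the required colouring of $G$.

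Similarly, if a fractional $x$ satisfies (1), then so does $x'$. Every cycle of $G$ lifts to a cycle of $G'$ whose additional edges have $x'=1$. ∎

**Theorem 2.** *Let $k,d\ge3$ be integers and suppose that $m\le dn/2$. Then $G$ has an extension $F$ that is both $k$-exact and $\infty$-exact, with*
$$|F|=O\Bigl(\frac{k^{10}\,n^2\ln^2d}{\ln n}\Bigr).$$
*Moreover, the projection of $\{x\in[0,1]^F:(1)\}$ onto $E$ is the same as for the complete extension $V^2$.*

*Proof.* Replace each vertex $v$ by a path of $\lceil\deg(v)/d\rceil$ vertices, each receiving at most $d$ of the edges at $v$. The resulting graph $G'$ has between $n$ and $2n$ vertices and degrees at most $\Delta=d+2$.

If its parameter $\ell$ is less than $2/\varepsilon$, then $\ln n=O(k^3\ln d)$, and the complete extension of $G$ satisfies the theorem. Otherwise apply Lemma 6 and Propositions 1 and 2 to $G'$, and then apply Lemma 7. This gives a $k$-exact extension $F$ of the stated size on which (1) implies (5).

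Let $x\in[0,1]^F$ satisfy (1). Take the shortest-path semimetric of $G$ with edge lengths $\delta=1-x$, and truncate it at $1$. By (5), it agrees with $\delta$ on $E$. Its complement satisfies (1) on $V^2$, and is binary if $x$ is binary. This proves $\infty$-exactness and one inclusion between the projections. The other inclusion follows by restriction. ∎

### 3.4 Sharpness of the bounds

For bounded $d$, Theorem 1 already shows that Theorem 2 is sharp on expanders. The factor $\ln^2d$ needs a separate argument. Below, $J$ is the all-ones matrix and $\|\cdot\|$ is the spectral norm.

**Lemma 8.** *Let $W$ be a symmetric stochastic matrix indexed by $V$, with $W_{uv}=0$ for distinct non-adjacent $u,v$. Suppose that $\|W-J/n\|\le\lambda$, where $0<\lambda\le1/256$. Then, for every $k\in\{3,4,\dots,\infty\}$,*
$$\tau_k(G)\ge\frac{n^2}{128}\min\Bigl\{1,\frac{\ln^2(1/\lambda)}{\ln n}\Bigr\}.$$

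*Proof.* If two sets $A$ and $B$ do not touch, then
$$0=\mathbf 1_A^{\mathsf T}W\mathbf 1_B\ge|A||B|/n-\lambda\sqrt{|A||B|}.$$
Hence $G$ is $\lambda n$-joined.

Let $F$ be $k$-exact and put $p=(2|F|+n)/n^2$, so that $|F|\ge pn^2/4$. We may assume $p\le1/8$. Let $q$ be the least even integer with $\lambda^q\le1/n$. Every entry of $W^q$ is at most $2/n$. Let $P$ be a $q$-step random walk with transition matrix $W$ and a uniform starting vertex.

At least $n/2$ vertices $v$ satisfy $|N_F[\{v\}]|\le2pn$. For such a vertex, put $U=V\setminus N_F[\{v\}]$. The principal submatrix $W_U$ satisfies $\mathbf 1^{\mathsf T}W_U\mathbf 1\ge(1-4p)n$. Since $q$ is even, Jensen's inequality applied to the spectral decomposition of $W_U$ gives
$$\Pr\bigl(v\notin N_F[P]\bigr)=\frac{\mathbf 1^{\mathsf T}W_U^{\,q}\mathbf 1}n\ge\frac{|U|}n\Bigl(\frac{\mathbf 1^{\mathsf T}W_U\mathbf 1}{|U|}\Bigr)^q\ge(1-4p)^{q+1}.$$

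Put $\eta=(1-4p)^{q+1}/4$. Then $\mathbb E\,|V\setminus N_F[P]|\ge2\eta n$. Call a walk *good* if $|V\setminus N_F[P]|\ge\eta n$. A walk is good with probability at least $\eta$, and the same holds after conditioning on some starting vertex $b$. The set $Y$ of endpoints of good walks from $b$ therefore has at least $\eta n/2$ elements. For each $y\in Y$, choose a good walk $P_y$ from $b$ to $y$.

Suppose that $\eta>4\lambda$. By Lemma 5, each $V\setminus N_F[P_y]$ contains a connected set $C_y$ of more than $\lambda n$ vertices. Any two of these sets touch, and each touches all but at most $\lambda n<|Y|/2$ vertices. As in Lemma 2, there are $y,z\in Y$ such that $z$ touches $C_y$ and $y$ touches $C_z$. The sets $P_y,P_z,C_y,C_z$ then contradict Lemma 1.

Hence $\eta\le4\lambda$, and
$$e^{-8p(q+1)}\le(1-4p)^{q+1}\le16\lambda\le\sqrt\lambda.$$
Put $a=\ln(1/\lambda)>5$. Since $q+1\le(\ln n)/a+3$, we obtain
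$$p\ge\frac{a^2}{16(\ln n+3a)}\ge\frac1{32}\min\Bigl\{1,\frac{a^2}{\ln n}\Bigr\}.\qquad\text{∎}$$

**Theorem 3.** *Fix $k\in\{3,4,\dots,\infty\}$. Uniformly for all large $n$ and all integers $d\ge3$, the maximum of $\tau_k(G)$ over connected graphs with $n$ vertices and at most $dn/2$ edges is*
$$\Theta\Bigl(n^2\min\Bigl\{1,\frac{\ln^2d}{\ln n}\Bigr\}\Bigr).$$

*Proof.* The upper bound follows from Theorem 2 and the complete extension. For $k=\infty$, use Theorem 2 with parameter $3$.

For the lower bound, first let $n$ be even. Put $j=\lfloor\log_3d\rfloor$, and let $G$ join the pairs at distance at most $j$ in the graph $X_n$ of (F4). Its degrees are at most $3(2^j-1)\le3^j\le d$. Let $W$ be the $j$-step transition matrix of the simple random walk on $X_n$. We may take $\lambda=(2.9/3)^j$, so that $\ln(1/\lambda)=\Theta(\ln d)$. Lemma 8 gives the bound once $d$ exceeds an absolute constant.

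For the remaining values of $d$, take $G=X_n$. By (F1) and (F4), $\tau_{\rm ch}(X_n)=\Omega(n^2)$. Theorem 1 then gives $\tau_k(X_n)=\Omega(n^2/\ln n)$.

For odd $n$, attach a leaf to the example on $n-1$ vertices. By Lemma 7, this does not decrease $\tau_k$. ∎

We can now answer the question of the introduction.

**Corollary 2.** *Fix $k\in\{3,4,\dots,\infty\}$. The largest ratio $\tau_{\rm ch}(G)/\tau_k(G)$ over graphs with at most $n$ vertices is $\Theta(\log n)$. Its supremum over graphs of treewidth at most $t$ is $\Theta(\log t)$. Both orders are attained by cubic graphs.*

*Proof.* Theorem 1 gives the upper bounds. The graph $X_n$ has treewidth less than $n$ and satisfies $\tau_{\rm ch}(X_n)=\Omega(n^2)$, while $\tau_k(X_n)=O(n^2/\log n)$ by Theorem 2. ∎

## 4 Comparison of the models

**Model sizes.** Table 1 compares the two constructions on $X_n$ for a fixed finite $k\ge3$. The first row follows from the clique of linear size in every chordal extension.

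**Table 1** Sizes of the models on the cubic expanders $X_n$

| Extension | Variables | Triangle inequalities | Clique inequalities |
|---|---|---|---|
| Any chordal extension | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^{k+1})$ |
| Algorithm 1 | $\Theta(n^2/\log n)$ | $O(n^3/\log^2n)$ | $O(n^{k+1}/\log^kn)$ |

For the second row, note that Propositions 1 and 2 use only the sets of diameter at most $4L$ and the cliques created in step 4. It suffices to impose (1) and (2) on these sets. The former contain $O(n^{(j+1)/2})$ distinct subsets of size $j$. The latter contain at most $(3M/\varepsilon^2)(2\pi n)^j=O(n^j/\log^{j-1}n)$ in expectation. Markov's inequality gives the bounds for $j=2,3,k+1$ simultaneously. We claim optimality only for the number of variables.

**Two colours.** The hypothesis $k\ge3$ in Theorem 1 is necessary. For $k=2$, add to $E$ all pairs containing a fixed vertex $b$, and colour each vertex $v$ by $x_{bv}$. This is the familiar correspondence between cuts and Boolean quadratic programs [8]. It gives $\tau_2(G)\le m+n-1$, so chordality can cost a factor of order $n$.

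**Scope.** Every point of $P_F^k$ satisfies all valid inequalities for $P^k$ that are supported on a clique of $G_F$. Adding such inequalities therefore cannot circumvent our lower bounds. The bounds do not cover models with other kinds of variables, such as the node-edge formulation of [7]. The constants in Algorithm 1 are large, and we make no claim of a saving on instances of practical size.

## 5 Conclusion

For $k\ge3$, chordality is necessary for the completion property but not for an exact edge formulation. When $k$ is fixed or infinite, giving it up saves a logarithmic factor in the number of variables on cubic expanders. No graph allows a saving of larger order.

Three questions remain. First, the dependence on $k$ in Theorem 2 is unlikely to be optimal, and we do not know whether a saving persists when $k$ grows like $\log n$. Second, we do not know whether $\tau_{\rm ch}/\tau_k$ is bounded on planar graphs. Third, Theorem 2 preserves the LP bound given by the triangle inequalities. For finite $k$, it remains to compare the bounds when the clique inequalities are included as well.
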